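\documentclass[final,1p,times,numbers,sort&compress]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{pf}{Proof}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QN}{\ensuremath{\mathrm{FP^{2}O\_QN}}}
\newcommand{\QNk}{\ensuremath{\mathrm{FP^{2}O_{\kappa}\_QN}}}
\newcommand{\PD}{\ensuremath{\mathrm{PDFP^{2}O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Exact Convergence Conditions for the Quasi-Newton Fixed Point Algorithm with Application to Image Deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fixed point algorithm \QN{} minimizes a convex function $f_1(Bu)+f_2(u)$ using a dual step $\lambda$ and a matrix $Q$ that approximates the Hessian of $f_2$. Its convergence was first proved for $s=\lambda\,\lambda_{\max}(BQ^{-1}B^T)\le1$ and later for $s<4/3$. Neither bound reflects the quality of the approximation. In this paper, we determine how the admissible step depends on the curvature of $f_2$. Suppose that $mQ\preceq\nabla^2f_2\preceq LQ$ with $0\le m\le L<2$, and let $\Lambda=\max\{4-2m,L\}$. The algorithm converges for all convex $f_1$ and all such quadratic $f_2$ if and only if $s<\Lambda/(\Lambda-1)$. This bound exceeds $4/3$ whenever $m>0$ and reaches $4$. It is also exact for non-quadratic $f_2$ when $m\le1$ or $L\le2-m^2/2$, and a cycle of period three shows that some such restriction is needed. We further prove a matrix condition that does not require strong convexity. It yields the exact range of $\lambda$ in total variation deblurring for each individual blurring operator.
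\end{abstract}

\begin{keyword}
quasi-Newton method; primal-dual; fixed-point algorithm; sharp step size; total variation
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

Many variational models in image restoration balance a nonsmooth regularizer against a smooth fidelity term. They lead to the problem
\begin{equation}\label{prob}
\min_{u\in\R^N}\ f_1(Bu)+f_2(u),
\end{equation}
where $f_1:\R^M\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $f_2:\R^N\to\R$ is convex and differentiable, and $B\neq0$ is an $M\times N$ matrix. The standard example is total variation (TV) deblurring,
\begin{equation}\label{tv}
\min_u\ \mu\|Bu\|_1+\tfrac12\|Ku-b\|^2,
\end{equation}
in which $B$ is a discrete gradient, $K$ is the blur, $b$ is the observed image and $\mu>0$.

The proximity operator of $f_1\circ B$ is rarely explicit, and fixed point algorithms work with that of $f_1$ instead. Micchelli et al.\ \cite{MSX} introduced such an algorithm for denoising. Loris and Verhoeven \cite{LV} treated least squares fidelity terms, and Chen, Huang and Zhang \cite{CHZ} treated general smooth terms. The resulting method is called \PD, or PAPC after Drori et al.\ \cite{DST}. D.-Q.~Chen et al.\ \cite{Chen} replaced its gradient step by a quasi-Newton step with a fixed positive definite matrix $Q$. They proved that this algorithm, \QN, converges if $Q$ is large enough and the dual step $\lambda$ satisfies $s\le1$, where
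\begin{equation}\label{sdef}
s=\lambda\,\lambda_{\max}(BQ^{-1}B^T).
\end{equation}

The range of $s$ has since been enlarged. He et al.\ \cite{HMY} found the constant $4/3$ for the linearized augmented Lagrangian method, which corresponds to linear $f_2$. Li and Yan \cite{LY} proved convergence for $s<4/3$ with general $f_2$ and with preconditioning, and showed that no larger constant serves all problems. Related bounds hold for other primal-dual methods \cite{LiYan2,BUG}, and the recent gap estimates of Dai and Yan \cite{DY} for \PD{} also assume $s<4/3$. For the Chambolle--Pock method, which treats both terms by proximal steps, strong convexity is known to permit larger steps \cite{MCJH,TCP}. In \cite{LY}, by contrast, strong convexity is used to obtain a linear rate, and the bound on $s$ is unchanged.

The value $4/3$, however, is forced by problems in which $f_2$ has no curvature, whereas a quasi-Newton matrix is chosen to resemble the Hessian. If $f_2$ is quadratic and $Q$ equals its Hessian, then \QN{} is forward-backward splitting on the dual problem, which converges for $s<2$ \cite{CDV}. This raises the question of the true bound for an inexact $Q$. We show that $Q^{-1}$ in the condition of \cite{Chen} can be replaced by
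\[
Q^{-1}-\tfrac12(2Q-H)^{-1},
\]
where $H$ is a lower bound for the Hessian, under an upper bound that holds automatically when $Q$ dominates the Hessian. The resulting strict inequality is necessary and sufficient. For scalar bounds $mQ\preceq\nabla^2f_2\preceq LQ$ with $L<2$, we find the exact threshold for quadratic $f_2$ for every pair $(m,L)$, and for general $f_2$ whenever $m\le1$.

The paper is arranged as follows. Section~\ref{sec2} recalls the algorithm and compares the known conditions with the new ones. Section~\ref{sec3} proves their sufficiency and then their necessity. Section~\ref{sec4} applies them to Gaussian image restoration and gives an example that separates quadratic from non-quadratic fidelity terms. Section~\ref{sec5} concludes.

\section{Fixed-point algorithm and its convergence conditions}\label{sec2}

\subsection{Existing convergence conditions}

Let $Q$ be symmetric positive definite and let $\lambda>0$. One step of \QN{} is
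\begin{equation}\label{alg}
\left\{
\begin{aligned}
u^{k+1/2}&=u^k-Q^{-1}\nabla f_2(u^k),\\
v^{k+1}&=\bigl(I-\mathrm{prox}_{f_1/\lambda}\bigr)\bigl(Bu^{k+1/2}+(I-\lambda BQ^{-1}B^T)v^k\bigr),\\
u^{k+1}&=u^{k+1/2}-\lambda Q^{-1}B^Tv^{k+1}.
\end{aligned}
\right.
\end{equation}
We write this as $w^{k+1}=T(w^k)$ with $w=(v,u)$. The relaxed algorithm \QNk{} iterates $T_\kappa=\kappa I+(1-\kappa)T$. When $Q$ is a multiple of $I$, (\ref{alg}) is \PD. The fixed points of $T$ are the pairs satisfying
\begin{equation}\label{kkt}
\nabla f_2(u^*)+\lambda B^Tv^*=0,\qquad \lambda v^*\in\partial f_1(Bu^*),
\end{equation}
and then $u^*$ solves (\ref{prob}). \emph{We only consider problems for which a fixed point exists.} For finite-valued $f_1$ this just means that (\ref{prob}) has a solution. We say that an algorithm \emph{converges} if its iterates tend to a fixed point of $T$ from every starting point.

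For symmetric matrices $H_1,H_2$, the notation $H_1\preceq\nabla^2f_2\preceq H_2$ means that $f_2(u)-\frac12u^TH_1u$ and $\frac12u^TH_2u-f_2(u)$ are convex. Second derivatives need not exist. Our basic assumption is
\begin{equation}\label{mL}
mQ\preceq\nabla^2f_2\preceq LQ,\qquad 0\le m\le L<2.
\end{equation}
The restriction $L<2$ is already needed when $f_1=0$.

Theorems 3.7 and 3.8 of \cite{Chen} give convergence for $\kappa\in[0,1)$ when $\nabla f_2$ is $1/\beta$-Lipschitz, $\|Q^{-1}\|<2\beta$ and $s\le1$. These hypotheses imply (\ref{mL}) with $m=0$ and $L=\|Q^{-1}\|/\beta$. The result of Li and Yan \cite{LY} gives convergence of (\ref{alg}) under (\ref{mL}) and $s<4/3$.

\subsection{Proposed conditions based on curvature}

For a symmetric matrix $H$ with $0\preceq H\prec2Q$, define
\[
P_H=Q^{-1}-\tfrac12(2Q-H)^{-1}.
\]
Our matrix condition is
\begin{equation}\label{matcond}
\lambda\,\lambda_{\max}(BP_HB^T)<1,
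\end{equation}
and we use it for functions that satisfy (\ref{mL}) and
\begin{equation}\label{Hbound}
H\preceq\nabla^2f_2\preceq2Q-\tfrac12HQ^{-1}H.
\end{equation}
The upper bound in (\ref{Hbound}) follows from the other assumptions if $H=0$ or if $L\le\sqrt5-1$. In particular, it holds whenever $\nabla^2f_2\preceq Q$.

We have $P_H\preceq P_0=\frac34Q^{-1}$. Thus $H=0$ recovers $s<4/3$, and every $H\succ0$ gives a strictly larger range. A singular $H$ can help too: for $Q=I$, $H=\mathrm{diag}(1,0)$ and $B=\mathrm{diag}(2,1)$, condition (\ref{matcond}) reads $s<2$.

Our scalar condition is
\begin{equation}\label{scalcond}
s<\frac{\Lambda}{\Lambda-1},\qquad \Lambda=\max\{4-2m,\,L\}\in[4/3,4].
\end{equation}
When $\Lambda=4-2m$, it coincides with (\ref{matcond}) for $H=mQ$. The bound equals $4/3$ at $m=0$, equals $2$ at $m=1$, and equals $4$ at $m=L=4/3$. Table~\ref{tab} collects the results.

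\begin{table}[htbp]
\centering
\caption{Convergence conditions for \QN{} under (\ref{mL}). The last three are necessary and sufficient in the sense of Theorem~\ref{thmExact}.}\label{tab}
\begin{tabular}{lll}
\hline
Further assumption & Condition & Reference\\
\hline
$\|Q^{-1}\|<2\beta$ & $s\le1$ & \cite{Chen}\\
none & $s<4/3$ & \cite{LY}\\
$f_2$ quadratic with Hessian $Q$ & $s<2$ & \cite{CDV}\\
\hline
(\ref{Hbound}) & $\lambda\,\lambda_{\max}(BP_HB^T)<1$ & Theorem~\ref{thmA}\\
$m\le1$ & $s<(4-2m)/(3-2m)$ & Theorem~\ref{thmB}\\
$f_2$ quadratic & $s<\Lambda/(\Lambda-1)$ & Theorem~\ref{thmC}\\
\hline
\end{tabular}
\end{table}

The proofs borrow two ideas. The first is to split the indefinite matrix $I-\lambda BQ^{-1}B^T$ into a positive definite part and a part controlled by the primal iterates, as in \cite{HMY,LY}. The second is to combine subgradient inequalities between different iterates. This is the multiplier method of Zames and Falb \cite{ZF}, which was brought to optimization by Lessard et al.\ \cite{LRP}; see \cite{VSL} for a related numerical approach to primal-dual methods. What is new here is the choice of splittings, weights and Lyapunov functions that reach the exact thresholds.

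\section{Convergence analysis}\label{sec3}

We begin with notation and two standard facts. The norm $\|\cdot\|$ is Euclidean, $\ip{y}{y'}_G=y^TGy'$, and $\|y\|_G^2=\ip{y}{y}_G$. The symbol $\Delta$ denotes the backward difference in $k$. For instance, $\Delta y^k=y^k-y^{k-1}$ and $\Delta\|y^k\|^2=\|y^k\|^2-\|y^{k-1}\|^2$.

\begin{proposition}[{\cite[Section 2.1]{Nes}}]\label{smooth}
If $0\preceq\nabla^2\phi\preceq\ell I$ with $\ell>0$, then for all $x,x'$,
\begin{equation}\label{interp}
\phi(x')\ge\phi(x)+\ip{\nabla\phi(x)}{x'-x}+\frac1{2\ell}\|\nabla\phi(x')-\nabla\phi(x)\|^2,
\end{equation}
and hence $\ip{\nabla\phi(x')-\nabla\phi(x)}{x'-x}\ge\ell^{-1}\|\nabla\phi(x')-\nabla\phi(x)\|^2$. If $mI\preceq\nabla^2\phi\preceq LI$ with $0<m\le L<2$, then $I-\nabla\phi$ has a Lipschitz constant smaller than $1$.
\end{proposition}

\begin{proposition}[cf.\ \cite{EKN}]\label{para}
Let $S$ be a continuous self-map of a finite-dimensional normed space, and suppose that $S$ has a fixed point. Assume that $\|Sw-w^*\|<\|w-w^*\|$ whenever $w^*$ is fixed and $w$ is not. Then every sequence $w^{k+1}=Sw^k$ tends to a fixed point.
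\end{proposition}

\begin{pf}
The numbers $\|w^k-w^*\|$ are nonincreasing. Hence there is a cluster point $\bar w$, and $\|S\bar w-w^*\|=\|\bar w-w^*\|$. So $\bar w$ is fixed, and taking $w^*=\bar w$ gives $w^k\to\bar w$. \qed
\end{pf}

We next normalize the iteration. Choose a fixed point $(v^*,u^*)$ and put
\[
x=Q^{1/2}(u-u^*),\qquad y=\sqrt\lambda\,(v-v^*),\qquad A=\sqrt\lambda\,BQ^{-1/2},\qquad p=-A^Ty,
\]
so that $\|A\|^2=s$. With $f_1^*$ the convex conjugate of $f_1$, define
\begin{align*}
f(x)&=f_2(u)-f_2(u^*)-\ip{\nabla f_2(u^*)}{u-u^*},\\
g(y)&=f_1^*(\lambda v)-f_1^*(\lambda v^*)-\lambda\ip{Bu^*}{v-v^*}.
\end{align*}
Both functions are convex and nonnegative, by (\ref{kkt}), and both vanish at $0$. Assumption (\ref{mL}) becomes $mI\preceq\nabla^2f\preceq LI$.

\begin{lemma}\label{normal}
Let $C$ be any symmetric $N\times N$ matrix, and set
\[
G=I-A(I-C)A^T,\qquad r^k=x^k-C\Delta p^k.
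\]
Then (\ref{alg}) is equivalent to the following relations for $k\ge1$:
\begin{align}
p^k&=x^k-x^{k-1}+\nabla f(x^{k-1}),\label{n1}\\
\xi^k&:=Ar^k-G\Delta y^k\in\partial g(y^k).\label{n2}
\end{align}
Moreover, $\ip{\xi^k}{y^k}\ge0$, that is,
\begin{equation}\label{mono}
\Delta\|y^k\|_G^2+\|\Delta y^k\|_G^2+2\ip{r^k}{p^k}\le0.
\end{equation}
\end{lemma}

\begin{pf}
By (\ref{kkt}), the first and third lines of (\ref{alg}) amount to (\ref{n1}). Given the third line, the second is equivalent to
\[
Bu^k-(I-\lambda BQ^{-1}B^T)\Delta v^k\in\partial f_1^*(\lambda v^k).
\]
Since $\partial g(y)=\sqrt\lambda\,(\partial f_1^*(\lambda v)-Bu^*)$, this says that $Ax^k-(I-AA^T)\Delta y^k\in\partial g(y^k)$. Substituting $I-AA^T=G-ACA^T$ gives (\ref{n2}). The last assertion follows from $0\in\partial g(0)$ and monotonicity. \qed
\end{pf}

For $0\preceq H\prec2Q$, the relevant choice is
\begin{equation}\label{choice}
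D=Q^{-1/2}HQ^{-1/2},\qquad C=\tfrac12(2I-D)^{-1},\qquad G=I-\lambda BP_HB^T.
\end{equation}
Condition (\ref{matcond}) then means $G\succ0$. The next lemma constructs a norm in which $T$ moves every non-fixed point strictly closer to the fixed points. For $0\le h\le5/4$ and $\rho=2-h$, let
\[
W_h(x,p)=(1-h)x^2+h\Bigl(x-\frac p\rho\Bigr)^2+\frac{p^2}{2\rho}
=\Bigl(x-\frac{hp}{\rho}\Bigr)^2+\frac{2+h-2h^2}{2\rho^2}\,p^2.
\]
The second expression shows that $W_h$ is positive definite on $\R^2$.

\begin{lemma}\label{key}
Use the choice (\ref{choice}) and assume $G\succ0$. Suppose that
\[
D\preceq\nabla^2f\preceq2I-\tfrac12D^2-\delta I\qquad\text{for some }\delta\in(0,2).
\]
Take coordinates in an orthonormal eigenbasis of $D$, with eigenvalues $h_i$. Then
\[
\Psi(x,y)=\|y\|_G^2+\sum_{i=1}^NW_{h_i}(x_i,p_i),\qquad p=-A^Ty,
\]
is a positive definite quadratic form. If one step of (\ref{alg}) maps $(x,y)$ to $(x^+,y^+)\ne(x,y)$, then $\Psi(x^+,y^+)<\Psi(x,y)$.
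\end{lemma}

\begin{pf}
Let $E=2I-D-\frac12D^2$. The hypothesis gives $\delta I\preceq E\preceq2I$. Hence $0\le h_i<\sqrt5-1<5/4$, and $\Psi$ is positive definite.

Put $e=\nabla f(x)-Dx$. The function $\phi=f-\frac12\|\cdot\|_D^2$ satisfies $\nabla\phi(0)=0$ and $0\preceq\nabla^2\phi\preceq(1-\delta/2)E$. Applying Proposition~\ref{smooth} to $\phi\circ E^{-1/2}$, we obtain
\begin{equation}\label{sector}
\ip ex-\|e\|_{E^{-1}}^2\ge0,\quad\text{with equality only if }e=0.
\end{equation}

Now fix one coordinate and drop its index. Write
\[
\rho=2-h,\quad \eta=2-h-\tfrac12h^2,\quad \sigma=x^++x,\quad q=x-p/\rho,\quad q^+=x^+-p^+/\rho.
\]
By (\ref{n1}) we have $p^+=x^+-(1-h)x+e$, and therefore
\[
p+p^+=\sigma+e-\rho q,\qquad 2p^+=h\sigma+2e+\rho(x^+-x),\qquad \rho q^+=(1-h)\sigma-e.
\]
Also $r^+=x^+-(p^+-p)/(2\rho)$. These relations give the first two identities below. The third follows by expanding the squares. The fourth follows by substituting for $q^+$ and comparing the coefficients of $\sigma^2$, $\sigma e$ and $e^2$.
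\begin{gather*}
2r^+p^+=2p^+q^++\frac{(p^+)^2-p^2}{2\rho}+\frac{(\sigma+e-\rho q)^2}{2\rho},\\
2p^+q^+=(1-h)\bigl((x^+)^2-x^2\bigr)+2ex+(h\sigma+2e)q^+-e\sigma,\\
\frac{(\sigma+e-\rho q)^2}{2\rho}=\frac{(\sigma+e-(2+h)q)^2}{2(2+h)}+\frac{h(\sigma+e)^2}{\rho(2+h)}-hq^2,\\
(h\sigma+2e)q^+-e\sigma+\frac{h(\sigma+e)^2}{\rho(2+h)}=h(q^+)^2-\frac{2e^2}{\eta}+\frac{2h(\eta\sigma-he)^2}{\eta\rho^2(2+h)}.
\end{gather*}
Adding them yields
\[
2r^+p^+=W_h(x^+,p^+)-W_h(x,p)+2\bigl(ex-e^2/\eta\bigr)+Z,
\]
where
\[
Z=\frac{(\sigma+e-(2+h)q)^2}{2(2+h)}+\frac{2h(\eta\sigma-he)^2}{\eta\rho^2(2+h)}\ge0.
\]
We sum over the coordinates and use (\ref{mono}) to get
\begin{equation}\label{descent}
\Psi(x^+,y^+)+\|y^+-y\|_G^2+2\bigl(\ip ex-\|e\|_{E^{-1}}^2\bigr)+\sum_iZ_i\le\Psi(x,y).
\end{equation}

Suppose that $\Psi$ does not decrease strictly. By (\ref{sector}) and (\ref{descent}), $y^+=y$, $p^+=p$ and $e=0$. In each coordinate we also have $\sigma=(2+h)q$ and $h\sigma=0$. If $h=0$, then $p=x^+-x$ and $x^++x=2x-p$, so $x^+=x$. If $h>0$, then $\sigma=q=0$. This gives $p=\rho x$ and $p^+=-\rho x$, so $x=x^+=0$. Thus $(x^+,y^+)=(x,y)$. \qed
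\end{pf}

\begin{theorem}\label{thmA}
Assume (\ref{mL}), and let $H\succeq0$ satisfy (\ref{Hbound}). If $\lambda\,\lambda_{\max}(BP_HB^T)<1$, then \QN{} converges, and so does \QNk{} for every $\kappa\in(0,1)$.
\end{theorem}

\begin{pf}
By continuity, there is $t\in(0,1)$ such that (\ref{matcond}) also holds for $tH$. With $D=Q^{-1/2}HQ^{-1/2}$, a convex combination of the two upper bounds on $\nabla^2f$ gives
\[
tD\preceq\nabla^2f\preceq t^2\bigl(2I-\tfrac12D^2\bigr)+(1-t^2)LI=2I-\tfrac12(tD)^2-(1-t^2)(2-L)I.
\]
Hence Lemma~\ref{key} applies with $tH$ in place of $H$. As a function of $w-w^*$, $\sqrt\Psi$ is a norm that does not depend on the chosen fixed point $w^*$. In this norm $T$ satisfies the hypothesis of Proposition~\ref{para}. By the triangle inequality, so does $T_\kappa$. \qed
\end{pf}

For $H=mQ$, Theorem~\ref{thmA} requires $L\le2-m^2/2$. To allow every $L<2$, we bring function values into the argument. The next lemma reduces convergence to one estimate.

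\begin{lemma}\label{finish}
Assume (\ref{mL}) with $m>0$. If a sequence generated by (\ref{alg}) satisfies $\sum_k\|\Delta v^k\|^2<\infty$, then it tends to a fixed point of $T$.
\end{lemma}

\begin{pf}
The map $\Phi=I-\nabla f$ has a Lipschitz constant $\ell<1$, and (\ref{n1}) reads $x^k=\Phi(x^{k-1})+p^k$. Hence $\|\Delta x^k\|\le\ell\|\Delta x^{k-1}\|+\|\Delta p^k\|$ for $k\ge2$. Since $(\Delta p^k)$ is square summable, so is $(\Delta x^k)$.

We have $p^k=\nabla f(x^k)+\Phi(x^k)-\Phi(x^{k-1})$, $\|\nabla f(x)\|\le2\|x\|$ and $\ip{\nabla f(x)}x\ge m\|x\|^2$. Thus (\ref{mono}), with $C=I$ and $G=I$, gives
\begin{align*}
\Delta\|y^k\|^2&\le2\ip{\Delta p^k-x^k}{p^k}\\
&\le-2m\|x^k\|^2+2\|x^k\|\bigl(2\|\Delta p^k\|+\|\Delta x^k\|\bigr)+2\|\Delta p^k\|\|\Delta x^k\|\\
&\le-m\|x^k\|^2+\tfrac1m\bigl(2\|\Delta p^k\|+\|\Delta x^k\|\bigr)^2+2\|\Delta p^k\|\|\Delta x^k\|.
\end{align*}
The last two terms are summable. Therefore $u^k\to u^*$ and $\|v^k-v^*\|$ has a finite limit, for every fixed point $(v^*,u^*)$. Let $\bar v$ be a cluster point of $(v^k)$. Since $T$ is continuous and $\Delta w^k\to0$, the pair $(\bar v,u^*)$ is fixed. Taking $v^*=\bar v$ gives $v^k\to\bar v$. \qed
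\end{pf}

\begin{theorem}\label{thmB}
Assume (\ref{mL}) with $m\le1$. If $s<(4-2m)/(3-2m)$, then \QN{} converges.
\end{theorem}

\begin{pf}
The case $m=0$ is Theorem~\ref{thmA} with $H=0$. For $m>0$, put $a=1-m\in[0,1)$, $\rho=1+a$ and $C=I/(2\rho)$. The bound on $s$ means that $G\succ0$. Define
\[
z^k=x^k-\nabla f(x^k),\qquad e^k=ax^k-z^k,\qquad t^k=x^k+z^k.
\]
Then $\rho x^k=t^k+e^k$, $\rho z^k=at^k-e^k$ and $p^k=x^k-z^{k-1}$.

The function $\phi=f-\frac m2\|\cdot\|^2$ satisfies $0\preceq\nabla^2\phi\preceq\rho I$ and $\nabla\phi(x^k)=e^k$. Set
\[
\omega_k=\rho\,\phi(x^k)-\tfrac12\|e^k\|^2,\qquad \pi_k=\ip{t^k}{e^k}.
\]
After multiplication by $\rho$, (\ref{interp}) becomes $\omega_i-\omega_j\ge\ip{e^j}{t^i-t^j}$. This also holds with either iterate replaced by the origin, where $\omega$, $e$ and $t$ vanish. Consequently,
\begin{equation}\label{cyc}
0\le\omega_k\le\pi_k,\qquad \ip{t^k}{e^{k-1}}\le\pi_{k-1}+\Delta\omega_k,\qquad \ip{t^{k-1}}{e^k}\le\pi_k-\Delta\omega_k.
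\end{equation}

Let $k\ge2$ and $S_k=\ip{r^k}{\Delta p^k+2ap^k}$. From (\ref{n2}) and $\ip{\xi^k}{y^k}\ge0$ we obtain
\begin{equation}\label{gB}
\Delta g(y^k)\le\ip{\xi^k}{\Delta y^k+2ay^k}=-S_k-\rho\|\Delta y^k\|_G^2-a\Delta\|y^k\|_G^2.
\end{equation}
We claim that $S_k\ge\Delta V_k$ for a nonnegative sequence $(V_k)$. Using $\Delta p^k+2ap^k=\rho\Delta p^k+a(p^k+p^{k-1})$, we find
\[
S_k=2a\ip{x^k}{p^k}+\tfrac12\|x^k\|^2-\tfrac12\|x^k-\Delta p^k\|^2-\frac a{2\rho}\Delta\|p^k\|^2.
\]
Here $x^k-\Delta p^k=z^{k-1}+p^{k-1}$ and $z^k+p^k=t^k-z^{k-1}$. Hence
\[
S_k=\Delta\Bigl[\tfrac12\|z^k+p^k\|^2-\frac a{2\rho}\|p^k\|^2\Bigr]+R_k,
\]
where $R_k=(2a+\frac12)\|x^k\|^2-2a\ip{x^k}{z^{k-1}}-\frac12\|t^k-z^{k-1}\|^2$. Expressing $x^k$ and $z^{k-1}$ through $t$ and $e$ gives
\begin{align*}
\rho^2R_k={}&\frac{a(1-a)}2\|t^k+t^{k-1}\|^2+a\|e^k+e^{k-1}\|^2+\Delta\Bigl[\frac a2\|t^k\|^2+\Bigl(a+\frac12\Bigr)\|e^k\|^2\Bigr]\\
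&+(1+4a)\pi_k+a\pi_{k-1}-(1-a)\ip{t^k}{e^{k-1}}-2a^2\ip{t^{k-1}}{e^k}.
\end{align*}
By (\ref{cyc}), the second line is at least
\[
\Delta\bigl[(1+4a-2a^2)\pi_k+(2a^2+a-1)\omega_k\bigr]+2a(3-a)\pi_{k-1}.
\]
Dropping nonnegative terms, we get $S_k\ge\Delta V_k$ with
\begin{align*}
\rho^2V_k={}&\frac\rho2\Bigl(\rho\|z^k+p^k\|^2-a\|p^k\|^2\Bigr)+\frac a2\|t^k\|^2+\Bigl(a+\frac12\Bigr)\|e^k\|^2\\
&+(1+4a-2a^2)\pi_k+(2a^2+a-1)\omega_k.
\end{align*}
The second line here is at least $\pi_k-\omega_k\ge0$. Since $\rho\|z+p\|^2-a\|p\|^2=\|p+\rho z\|^2-a\rho\|z\|^2$ and $\pi_k\ge0$, the first term is at least
\[
-\frac a2\|at^k-e^k\|^2\ge-\frac a2\bigl(\|t^k\|^2+\|e^k\|^2\bigr).
\]
Thus $V_k\ge0$, which proves the claim.

By (\ref{gB}), the nonnegative quantity $g(y^k)+a\|y^k\|_G^2+V_k$, which is finite for $k\ge1$, decreases by at least $\rho\|\Delta y^k\|_G^2$ at each step $k\ge2$. Lemma~\ref{finish} now applies. \qed
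\end{pf}

For quadratic $f_2$ we can also treat $m>1$. This needs an inequality for scalar sequences.

\begin{lemma}\label{freq}
Let $\frac13<\psi<1$, $c=\frac1{1+\psi}$, $\theta=\frac{1-\psi}{2\psi}$ and $\frac{1-\psi}2<d<\psi$. Let $(x_k)_{k\in\mathbb Z}$ be a real sequence that vanishes for $k<0$, and put
\[
p_k=x_k+dx_{k-1},\qquad r_k=x_k-c\Delta p_k,\qquad q_k=\Delta p_k+\theta\Delta p_{k-1}.
\]
Then $\sum_{k=0}^nr_kq_k\ge0$ for every $n\ge0$.
\end{lemma}

\begin{pf}
The sum does not involve $x_k$ for $k>n$. We redefine these terms by requiring $r_k=0$, that is,
\[
\psi x_k+(1-d)x_{k-1}+dx_{k-2}=0\qquad(k>n).
\]
The polynomial $\chi(z)=\psi z^2+(1-d)z+d$ satisfies $0<d<\psi$, $\chi(1)>0$ and $\chi(-1)=\psi-1+2d>0$. Its roots therefore lie in the open unit disc, and the new sequence decays geometrically.

Let $\zeta=e^{-i\varphi}$, $\tau=\cos\varphi$ and $X=\sum_kx_k\zeta^k$. The corresponding transforms of $(r_k)$ and $(q_k)$ are
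\[
\bigl[1-c(1-\zeta)(1+d\zeta)\bigr]X\qquad\text{and}\qquad(1-\zeta)(1+\theta\zeta)(1+d\zeta)X.
\]
Parseval's identity gives
\[
\sum_{k=0}^nr_kq_k=\sum_{k\in\mathbb Z}r_kq_k=\frac1{2\pi}\int_0^{2\pi}(1-\tau)F(\tau,d)\,|X|^2\,\mathrm d\varphi,
\]
where
\[
F(\tau,d)=1+(\theta+d)(1+2\tau)+\theta d(4\tau^2+2\tau-1)-2c(1+\theta\tau)(1+2d\tau+d^2).
\]
Since $0<\theta<1$, the function $F$ is concave in $d$ for each $\tau\in[-1,1]$. At the two ends of the interval for $d$, expansion gives
\begin{align*}
F(\tau,\psi)&=\frac{4\theta\psi^2}{1+\psi}(\tau+\theta)^2,\\
F\Bigl(\tau,\frac{1-\psi}2\Bigr)&=\frac{\theta(1+\tau)}{2(1+\psi)}\bigl[(3\psi-1)^2+4\psi(1-\psi)(1+\tau)\bigr].
\end{align*}
Both values are nonnegative, so $F(\tau,d)\ge0$. \qed
\end{pf}

\begin{theorem}\label{thmC}
Let $f_2$ be a quadratic function satisfying (\ref{mL}). If (\ref{scalcond}) holds, then \QN{} converges.
\end{theorem}

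\begin{pf}
If $m\le1$, then $\Lambda=4-2m$ and Theorem~\ref{thmB} applies. Let $m>1$, so that $4/3\le\Lambda<2$. Choose $\psi\in(\Lambda-1,1)$ with $s<(1+\psi)/\psi$. Define $c$ and $\theta$ as in Lemma~\ref{freq}, and take $C=cI$. Then $G\succ0$.

We work in an orthonormal eigenbasis of $\nabla^2f$, with eigenvalues $1+d_i$. Relation (\ref{n1}) reads $p_i^k=x_i^k+d_ix_i^{k-1}$ for $k\ge1$, and
\[
\frac{1-\psi}2<1-\frac\Lambda2\le m-1\le d_i\le L-1<\psi.
\]
Apply Lemma~\ref{freq} to each coordinate sequence $(x_i^k)_{k\ge0}$, extended by zero. For $k\ge3$ the quantities in the lemma agree with those of the iteration. So there is a constant $c_0$, independent of $n$, with
\begin{equation}\label{lower}
\sum_{k=3}^n\ip{r^k}{\Delta p^k+\theta\Delta p^{k-1}}\ge-c_0.
\end{equation}

For $k\ge3$, use the subgradient $\xi^k$ to compare $g(y^k)$ with $g(y^{k-1})$ and $g(y^{k-2})$, with weights $1-\theta$ and $\theta$. This gives
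\begin{align*}
\Delta\bigl[g(y^k)+\theta g(y^{k-1})\bigr]&\le\ip{\xi^k}{\Delta y^k+\theta\Delta y^{k-1}}\\
&=-\ip{r^k}{\Delta p^k+\theta\Delta p^{k-1}}-\ip{\Delta y^k}{\Delta y^k+\theta\Delta y^{k-1}}_G.
\end{align*}
The last inner product is at least
\[
(1-\theta)\|\Delta y^k\|_G^2+\frac\theta2\bigl(\|\Delta y^k\|_G^2-\|\Delta y^{k-1}\|_G^2\bigr).
\]
Summing over $k$ and using (\ref{lower}) and $g\ge0$, we obtain
\[
(1-\theta)\sum_{k=3}^n\|\Delta y^k\|_G^2\le c_0+g(y^2)+\theta g(y^1)+\frac\theta2\|\Delta y^2\|_G^2<\infty.
\]
Lemma~\ref{finish} completes the proof. \qed
\end{pf}

We turn to necessity. The first obstruction occurs for every norm $f_1$, and so in particular for total variation.

\begin{proposition}\label{two}
Let $f_1$ be a norm on $\R^M$ and let $f_2(u)=\frac12u^THu$ with $0\preceq H\prec2Q$. If (\ref{matcond}) fails, then (\ref{alg}) has an orbit with $u^{k+1}=-u^k\ne0$ for all $k$.
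\end{proposition}

\begin{pf}
We use the fixed point $(0,0)$ and the choice (\ref{choice}). Then $g$ is the indicator function of a compact, convex, symmetric neighborhood $Y$ of $0$. Since $G$ is not positive definite, $y^TGy$ attains its minimum over $Y$ at some $\bar y\ne0$, with $\bar y^TG\bar y\le0$. By first-order optimality, $-G\bar y$ belongs to the normal cone $\partial g(\bar y)$.

The vector $\bar p=-A^T\bar y$ is nonzero, since otherwise $\bar y^TG\bar y=\|\bar y\|^2>0$. Put $\bar x=(2I-D)^{-1}\bar p$ and $(x^k,y^k)=(-1)^k(\bar x,\bar y)$. Then (\ref{n1}) holds, $r^k=x^k-2Cp^k=0$, and $\xi^k=-2Gy^k\in\partial g(y^k)$. By Lemma~\ref{normal}, this sequence is an orbit. \qed
\end{pf}

\begin{proposition}\label{osc}
Let $f_2(u)=\frac L2u^TQu$ with $4/3<L<2$, and suppose that $s\ge L/(L-1)$. Then there is a finite convex $f_1$ for which $(0,0)$ is a fixed point and some primal sequence of (\ref{alg}) has no limit.
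\end{proposition}

\begin{pf}
Put $d=L-1$, $\eta=d(s-1)-1\ge0$ and $\gamma=[(s-1)(1-d)+\eta d]/(1+\eta)>0$. Define
\[
\alpha_{-1}=0,\qquad\alpha_0>0,\qquad\alpha_k+\gamma\alpha_{k-1}+\alpha_{k-2}=0\quad(k\ge1).
\]
A limit of $(\alpha_k)$ would have to be $0$. But $\alpha_k^2+\gamma\alpha_k\alpha_{k-1}+\alpha_{k-1}^2=\alpha_0^2$ for all $k\ge0$, so there is no limit.

Choose unit vectors with $A\bar x=\sqrt s\,\bar y$ and $A^T\bar y=\sqrt s\,\bar x$, and set
\[
x^k=\alpha_k\bar x,\qquad y^k=-s^{-1/2}(\alpha_k+d\alpha_{k-1})\bar y.
\]
Then (\ref{n1}) holds, and the recurrence is equivalent to $Ax^k-(I-AA^T)\Delta y^k=\eta y^k$. It remains to arrange that $\eta y^k\in\partial g(y^k)$. If $\eta>0$, take $f_1=\frac\lambda{2\eta}\|\cdot\|^2$, for which $g=\frac\eta2\|\cdot\|^2$. If $\eta=0$, then $\gamma=(1-d)/d<2$, so the conserved form is positive definite. In this case let $f_1$ be any norm, and take $\alpha_0$ so small that every $y^k$ lies in the domain of $g$. \qed
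\end{pf}

Combining these results gives the exact thresholds.

\begin{theorem}\label{thmExact}
Fix $Q\succ0$, $B\ne0$, $\lambda>0$ and $0\le m\le L<2$, and let $\Lambda=\max\{4-2m,L\}$.
\begin{enumerate}
\item[(i)] \QN{} converges for every $f_1$ and every quadratic $f_2$ satisfying (\ref{mL}) if and only if $s<\Lambda/(\Lambda-1)$.
\item[(ii)] Suppose that $m\le1$ or $L\le2-m^2/2$. Then \QN{} converges for every $f_1$ and every $f_2$ satisfying (\ref{mL}) if and only if $s<(4-2m)/(3-2m)$.
\item[(iii)] Fix a norm $f_1$ and a matrix $K$ such that $H=K^TK\preceq(\sqrt5-1)Q$. Then \QN{} converges with $f_2(u)=\frac12\|Ku-b\|^2$ for every $b$ if and only if $\lambda\,\lambda_{\max}(BP_HB^T)<1$.
\end{enumerate}
Statements (i) and (ii) remain true if $f_1$ is required to be finite-valued.
\end{theorem}

\begin{pf}
Sufficiency in (i) is Theorem~\ref{thmC}. If $\Lambda=4-2m$, then $P_{mQ}=\frac{\Lambda-1}{\Lambda}Q^{-1}$, and necessity follows from Proposition~\ref{two} with $H=mQ$. Otherwise $\Lambda=L>4-2m\ge4-2L$, so $L>4/3$ and Proposition~\ref{osc} applies.

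In (ii) we have $\Lambda=4-2m$, so necessity follows from (i). Sufficiency is Theorem~\ref{thmB} if $m\le1$, and Theorem~\ref{thmA} with $H=mQ$ if $L\le2-m^2/2$.

In (iii), (\ref{Hbound}) holds because $h\le2-h^2/2$ on $[0,\sqrt5-1]$. Theorem~\ref{thmA} gives sufficiency, and Proposition~\ref{two} gives necessity with $b=0$. \qed
\end{pf}

\section{Examples}\label{sec4}

The examples in this section are exact calculations.

\subsection{Gaussian image deblurring}

Consider (\ref{tv}) with isotropic or anisotropic total variation. Assume that $\ker K\cap\ker B=\{0\}$, so that a minimizer exists. The matrix proposed in \cite{Chen} is $Q=K^TK+\epsilon B^TB$ with $\epsilon>0$. Let $\nu\ge0$ be the largest number such that $K^TK\succeq\nu B^TB$.

\begin{proposition}
With this $Q$, \QN{} converges on (\ref{tv}) for every image $b$ if and only if
\begin{equation}\label{deblur}
\lambda<\frac{2(\nu+\epsilon)(\nu+2\epsilon)}{\nu+3\epsilon}.
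\end{equation}
\end{proposition}

\begin{pf}
Use (\ref{choice}) with $H=K^TK\preceq Q$. The eigenvalues $h$ of $D$ lie in $[0,1]$, and the smallest is $\nu/(\nu+\epsilon)$. Since $A^TA=\frac\lambda\epsilon(I-D)$, we have
\[
\lambda\,\lambda_{\max}(BP_HB^T)=\lambda_{\max}\bigl((I-C)A^TA\bigr)=\frac\lambda\epsilon\max_h\frac{(1-h)(3-2h)}{4-2h}.
\]
The last fraction decreases on $[0,1]$. Evaluating it at $\nu/(\nu+\epsilon)$ and applying Theorem~\ref{thmExact}(iii) gives (\ref{deblur}). \qed
\end{pf}

Here $s=\lambda/(\nu+\epsilon)$. The step bounds of \cite{Chen} and \cite{LY} are therefore $\nu+\epsilon$ and $\frac43(\nu+\epsilon)$, and (\ref{deblur}) exceeds both whenever $\nu>0$. When $\nu=0$, it shows that the bound of \cite{LY} is exact for that particular blur. This is the case for the periodic $8\times8$ box blur on the grids of \cite{Chen}. The experiments there use $\epsilon=0.1$ and $\lambda=0.125$, which lies above the bound $0.1$ given there and just below the exact threshold $2/15$.

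For denoising, take $K=I$ and $Q=\gamma^{-1}I$. Then (\ref{alg}) is \PD{} with primal step $\gamma$, and $m=L=\gamma$. By Theorem~\ref{thmC} and Proposition~\ref{two}, for $0<\gamma\le4/3$ it converges for all images exactly when $s<(4-2\gamma)/(3-2\gamma)$. At $\gamma=4/3$ the range is $s<4$, three times that of \cite{LY}.

\subsection{A non-quadratic fidelity term}

Theorem~\ref{thmC} does not extend to all functions satisfying (\ref{mL}). The following example resembles the cycle found for the heavy-ball method in \cite{LRP}. Let $M=N=1$, $B=Q=1$, $\lambda=8/3$, $f_1=32|\cdot|$, and
\[
f_2'(u)=\begin{cases}-22+\frac{13}{10}(u+5),&u\le-5,\\[2pt]-22+\frac{39}{25}(u+5),&u\ge-5.\end{cases}
\]
Here $m=13/10$ and $L=\Lambda=39/25$, so $s=8/3<39/14=\Lambda/(\Lambda-1)$. The map $I-\mathrm{prox}_{f_1/\lambda}$ is the projection onto $[-12,12]$. At $u=20,-5,-15$, the quantity $u-f_2'(u)$ equals $3,17,20$, respectively. Substitution in (\ref{alg}) gives the cycle
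\[
(v,u)=(0,20)\mapsto(3,-5)\mapsto(12,-15)\mapsto(0,20).
\]

\section{Conclusion}\label{sec5}

The admissible dual step of \QN{} is governed by the curvature of $f_2$ relative to $Q$. For quadratic fidelity terms, the earlier constants $1$ and $4/3$ are replaced by the exact value $\Lambda/(\Lambda-1)$, which ranges up to $4$. The same value is exact for general fidelity terms when $m\le1$ or $L\le2-m^2/2$, and the matrix condition (\ref{matcond}) is exact for individual TV deblurring models.

Our necessity statements concern the unrelaxed algorithm. For non-quadratic $f_2$ with $m>1$ and $L>2-m^2/2$, the threshold is not determined here. It lies between $2$ and $\Lambda/(\Lambda-1)$ by Theorems~\ref{thmB} and~\ref{thmExact}, and the last example shows that it can be strictly smaller than the upper value.

\end{document}
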